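\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hC}{\widehat{C}}

\begin{document}

\title{\Large\bf The minimal signal strength for kernel-based variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The informative variables of a regression function in a reproducing kernel Hilbert space can be found by thresholding estimated gradient norms. He, Wang and Lv proved that this is consistent when the nonzero squared gradient norms exceed $n^{-\xi}\log p$, times a factor governed by the error tails, where $\xi<(2r-1)/(4r+2)$ and $r\in(1/2,1]$ is the source exponent. This article determines the smallest signal that permits exact selection under their conditions on the kernel and the regression function. With at most $p_0$ informative variables, a signal of order $\{\log(np_0)/n\}^{(2r-1)/(2r)}$ suffices, for every $r>1/2$, every dimension $p$ and all errors of bounded variance. At $r=1$ the exponent rises from below $1/6$ to $1/2$. A refined form of this bound is matched, up to a constant, by a minimax lower bound, jointly in $n$, $p$, $p_0$ and the error probability. The optimal method combines a screening pass that ignores the responses with a median of blockwise gradient norms, and its cost is linear in $p$. We also show that thresholding a single kernel ridge fit can miss the optimal level by a power of $n$.
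\end{abstract}

\section{Introduction}

When a regression problem has many candidate variables, one wants to know which of them affect the response. A selection method is called sparsistent if it returns exactly those variables with probability tending to one. Every uniform guarantee of this kind needs a lower bound on the effects of the informative variables, and the size of that bound is the natural measure of the guarantee.

For linear and additive-type models, selection by penalization and by marginal screening is well developed \cite{Tib,LinZhang,FanLv}. To avoid a working model, one may assume that the regression function $f^*$ lies in a reproducing kernel Hilbert space (RKHS) and measure the effect of the $l$-th variable by $\|\partial f^*/\partial x^l\|_2^2$ \cite{Rosasco,Yang}. Our starting point is the method of He, Wang and Lv \cite{HWL}, which fits one kernel ridge regression and thresholds the empirical norms of its partial derivatives. Their main theorem assumes a bounded kernel with bounded derivatives and a source condition of order $r\in(1/2,1]$. It gives sparsistency when the signal exceeds $n^{-\xi}\log p$, with $\xi<\frac{2r-1}{2(2r+1)}$, times a high-probability bound on the largest response. He, Ge and Feng \cite{HGF} extended the method to general losses, with exponents at most $3/16$.

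A better condition follows from optimal estimation rates in the RKHS norm. If the kernel eigenvalues decay as $j^{-1/\tau}$ and the errors have light tails, the squared error has order $n^{-(2r-1)/(2r+\tau)}$ \cite{BM,FS}. By the triangle inequality, signals of that order can be detected. This is the best condition we know to follow from the literature for general kernels. More is known for special kernels or designs. Derivative estimation in Sobolev and H\"older classes of fixed dimension is treated in \cite{LiuLi,TuoZou,HouLi}, selection and testing in Fourier ellipsoids in \cite{CD12,CD13}, and inner-product kernels with hypercube or Gaussian data in \cite{Zhu}. Those results use structure that is not assumed in \cite{HWL} or here.

In this article, we find the optimal condition for general kernels. Suppose that at most $p_0$ variables are informative and that the selection may fail with probability $\delta$. We prove that the minimax signal strength has the order of
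\begin{equation}\label{eq:gamma}
\gamma_n=\Big(\frac{\Lambda_n+\log(1/\delta)}{n}\Big)^{\frac{2r-1}{2r}}+\frac{\log p_0}{n},
\qquad
\Lambda_n=\min\Big\{\log(2p),\ \log(2np_0),\ n^{\frac{\tau}{2r+\tau}}\Big\}.
\end{equation}
The choices $\tau=1$ and $p_0=p$ are always allowed, so no assumption is added to those of \cite{HWL}. Their tail condition and the restriction $r\le1$ are removed. For $r=\tau=1$, the signal required in \cite{HWL} is above $n^{-1/6}\log p$, and the one obtained from \cite{BM,FS} is $n^{-1/3}$. With $\delta=1/n$, ours is of order $\{\log(np_0)/n\}^{1/2}$ or smaller.

The gain has two sources. First, a single partial derivative picks up only a small part of the noise in the fitted function, so selection is easier than estimation in the RKHS norm. Second, all variables that can carry a detectable signal lie in a set of size at most $2n^3p_0$, which can be computed from the covariates alone. This removes the dependence on $p$. Heavy tails are handled by the median-of-means principle, used for regression in \cite{HsuSabato} and for selection in \cite{WPD}. For very large $p_0$ we use its uniform version from \cite{LM}, together with a Gaussian rounding argument from \cite{DL}.

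Section \ref{sec:method} describes the method, and Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:examples} gives the examples behind the lower bounds. Section \ref{sec:inter} treats interactions, and Section \ref{sec:summary} concludes. The proofs are in the Appendix.

\section{Proposed method}\label{sec:method}

\subsection{Regression in RKHS}

We observe independent copies $(\bx_i,y_i)$, $i=1,\dots,n$, of a pair $(\bx,y)$ with
$$
y=f^*(\bx)+\epsilon,\qquad \E(\epsilon\mid\bx)=0,\qquad \E(\epsilon^2\mid\bx)\le\sigma^2 .
$$
The covariate $\bx=(x^1,\dots,x^p)^T$ has an unknown law $\rho_{\bx}$ on a compact set $\cX\subset\RR^p$. The function $f^*$ belongs to the RKHS $\HK$ of a known kernel $K$, which is twice continuously differentiable on a neighborhood of $\cX\times\cX$. Write $K_{\bx}=K(\bx,\cdot)$ and $\partial_lK_{\bx}=\partial K(\bx,\cdot)/\partial x^l$. For $f\in\HK$ we have $f(\bx)=\langle f,K_{\bx}\rangle_K$ and $\partial_lf(\bx)=\langle f,\partial_lK_{\bx}\rangle_K$; see \cite{Zhou}.

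We write $\|\cdot\|_2$ for the norm of $L^2(\rho_{\bx})$, $\|\cdot\|_n$ for its empirical version on all $n$ covariates, and $|\cdot|$ for the Euclidean norm of a vector or the size of a set. For operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert--Schmidt norms, and $\preceq$ is the semidefinite order.

\subsection{Gradient-based sparse learning}

Let $g_l^*=\partial_lf^*$. As in \cite{HWL}, the target is the active set $\cA^*=\{l:\|g_l^*\|_2>0\}$. Let $p_0\in\{1,\dots,p\}$ be a known upper bound on $|\cA^*|$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
{\bf Algorithm 1.}\\
Step 1: From the covariates alone, compute a candidate set $\widehat\cT\subset\{1,\dots,p\}$.\\
Step 2: Fit a kernel regression on each of $k$ disjoint blocks of the sample.\\
Step 3: Select the candidates whose median gradient norm over the blocks is large.
\end{minipage}}
\medskip

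In Step 1, put $\widehat\cT=\{1,\dots,p\}$ if $p\le2n^3p_0$. Otherwise proceed as follows. Let $\mathbf K=(K(\bx_i,\bx_{i'}))_{i,i'\le n}$. For a set $\cT$ of variables, let $\mathbf H_{\cT}$ be the Gram matrix of the $n|\cT|$ functions $\partial_lK_{\bx_i}$, $l\in\cT$, $i\le n$. Let $\mathbf B_{\cT}$ be the $n|\cT|\times n$ matrix of their inner products with $K_{\bx_1},\dots,K_{\bx_n}$. The entries of both matrices are derivatives of $K$ at pairs of covariates. Define $\Phi(\emptyset)=0$ and
$$
\Phi(\cT)=\tr\big\{\mathbf K^{+}\mathbf B_{\cT}^T(\mathbf H_{\cT}+n^2p_0\mathbf I)^{-1}\mathbf B_{\cT}\big\},
$$
where $\mathbf K^+$ is the Moore--Penrose inverse. Start with $\cT=\emptyset$, visit $l=1,\dots,p$ once, and add $l$ to $\cT$ if
\begin{equation}\label{eq:keep}
\Phi(\cT\cup\{l\})-\Phi(\cT)>\frac1{2n^2p_0}.
\end{equation}
The final set is $\widehat\cT$.

In Step 2, take disjoint blocks $I_1,\dots,I_k$ of size $N=\lfloor n/k\rfloor$, and let $m=\lceil r-1/2\rceil$, where $r$ is the exponent in Assumption 1 below. On block $j$, start from $f^{(0)}=0$ and compute
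$$
f^{(a)}=\argmin_{f\in\HK}\ \frac1N\sum_{i\in I_j}(y_i-f(\bx_i))^2+\lambda\|f-f^{(a-1)}\|_K^2,\qquad a=1,\dots,m.
$$
Set $\widehat f_j=f^{(m)}$. For $r\le3/2$ this is ordinary kernel ridge regression.

In Step 3, let $\widehat S_l$ be a median of $\|\partial_l\widehat f_1\|_n,\dots,\|\partial_l\widehat f_k\|_n$ for $l\in\widehat\cT$, and let $\widehat S_l=0$ for $l\notin\widehat\cT$. The selected set is $\widehat\cA=\{l:\widehat S_l^2>v_n\}$.

\medskip
\noindent{\bf Remark 1:} Count an evaluation of $K$ or of one of its derivatives as one operation. Steps 2 and 3 then cost $O(n^3/k^2+n^2p)$, which is within the cost of the method in \cite{HWL}. Step 1 is run only when $p>2n^3p_0$. By Proposition \ref{prop:screen} below, it costs $p$ times a polynomial in $n$ and $p_0$. That polynomial has high degree, so this step is mainly of theoretical interest.

\subsection{Tuning}

Fix an error probability $\delta\in(0,1/4]$, which may depend on $n$. With $\Lambda_n$ and $\gamma_n$ as in \eqref{eq:gamma}, we use
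\begin{equation}\label{eq:tuning}
k=\big\lceil256\{\Lambda_n+\log(1/\delta)\}\big\rceil,\qquad \lambda=N^{-1/(2r)},\qquad v_n=c_1^2\gamma_n,
\end{equation}
where $c_1$ is the constant in Theorem \ref{thm:est}. If $k>n$, we set every $\widehat S_l$ to zero. The numerical constants have not been optimized. Like the theoretical threshold in \cite{HWL}, $v_n$ depends on the constants in the assumptions. Remark 3 shows that its dependence on $r$ cannot be avoided.

\section{Asymptotic sparsistency}\label{sec:theory}

Let $C=\E(K_{\bx}\otimes K_{\bx})$ be the covariance operator on $\HK$, so that $\langle f,Cf\rangle_K=\|f\|_2^2$. All bounds in Theorems \ref{thm:est}--\ref{thm:lower} hold for finite samples. In particular, $p$, $p_0$, $K$ and $\rho_{\bx}$ may change with $n$.

\medskip
\noindent{\bf Assumption 1:} For some $r>1/2$ and $R>0$, $f^*=C^{r-1/2}h$ with $\|h\|_K\le R$.

\noindent{\bf Assumption 2:} $\|K_{\bx}\|_K\le1$ and $\|\partial_lK_{\bx}\|_K\le1$ for all $\bx\in\cX$ and all $l$.

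\noindent{\bf Assumption 3:} For some $\tau\in(0,1]$ and $Q\ge1$, $\tr\{C(C+t)^{-1}\}\le Qt^{-\tau}$ for all $t>0$.
\medskip

In terms of the integral operator $L_K$, Assumption 1 is the source condition $\|L_K^{-r}f^*\|_2\le R$ of \cite{HWL}, as one sees by expanding in eigenfunctions. Assumption 2 is their boundedness condition, after multiplying $K$ by a constant. It gives $\tr C\le1$, so Assumption 3 always holds with $\tau=Q=1$. A smaller $\tau$ is available when the eigenvalues of $C$ are $O(j^{-1/\tau})$. Assumptions 1 and 2 also give $\|f^*\|_K\le R$ and $|g_l^*(\bx)|\le R$.

We begin with a deterministic property of Step 1. Let $\Pi$ be the orthogonal projection of $\HK$ onto the span of $K_{\bx_1},\dots,K_{\bx_n}$.

\begin{proposition}\label{prop:screen}
Under Assumption 2, $|\widehat\cT|\le\min\{p,2n^3p_0\}$. If $f\in\HK$ has $\|\partial_lf\|_n>0$ for at most $p_0$ indices $l$, then
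$$
\|\partial_lf\|_n\le2n^{-1/2}\|f\|_K+\|f-\Pi f\|_K\qquad\text{for every }l\notin\widehat\cT .
$$
\end{proposition}

Thus one set screens correctly for all sparse functions that are well approximated by kernel expansions on the sample. Keeping an item only when it changes a bounded potential is an idea familiar from online row sampling \cite{CMP}. Here it is applied to derivative operators, and sparsity makes the rejections safe.

\begin{theorem}\label{thm:est}
Let Assumptions 1--3 hold, and choose $k$ and $\lambda$ by \eqref{eq:tuning}. With probability at least $1-\delta$,
$$
\max_{1\le l\le p}\big|\widehat S_l-\|g_l^*\|_2\big|\le c_1\gamma_n^{1/2},
$$
where $c_1$ is a numerical constant times $mQ^{1/2}\max\{R,\sigma\}$.
\end{theorem}

On the same event, $|\widehat S_l^2-\|g_l^*\|_2^2|\le c_1^2\gamma_n+2c_1\gamma_n^{1/2}\|g_l^*\|_2$. The error in the squared norm is therefore only of order $\gamma_n$ for the variables near the threshold.

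\medskip
\noindent{\bf Assumption 4:} $\|g_l^*\|_2^2>4c_1^2\gamma_n$ for every $l\in\cA^*$.

\begin{theorem}\label{thm:sel}
Let Assumptions 1--3 hold, and use the tuning \eqref{eq:tuning}. With probability at least $1-\delta$,
$$
\{l:\|g_l^*\|_2^2>4c_1^2\gamma_n\}\subset\widehat\cA\subset\cA^* .
$$
If Assumption 4 also holds, then $P(\widehat\cA=\cA^*)\ge1-\delta$.
\end{theorem}

Take $\delta=1/n$ and suppose $\log(np_0)\le n$. Then $P(\widehat\cA=\cA^*)\to1$ as soon as the signal exceeds a constant times $\{\log(np_0)/n\}^{(2r-1)/(2r)}$, however fast $p$ grows. The next theorem shows that no method can weaken Assumption 4 by more than a constant factor.

\begin{theorem}\label{thm:lower}
Fix $r>1/2$, $\tau\in(0,1]$, $Q\ge1$ and $R,\sigma>0$. There is $c_2>0$, depending only on $r,\tau,R,\sigma$, with the following property. Let $1\le p_0\le p$, $\delta\in(0,1/4]$ and $n\ge\log(p_0/\delta)$. Then there are a compact set $\cX\subset\RR^p$ and a smooth kernel $K$ such that every selection rule $\widetilde\cA$ has
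$$
P(\widetilde\cA\ne\cA^*)>\delta
$$
for some distribution with $N(0,\sigma^2)$ errors that satisfies Assumptions 1--3, $|\cA^*|\le p_0$, and $\|g_l^*\|_2^2\ge c_2\gamma_n$ for all $l\in\cA^*$.
\end{theorem}

Theorems \ref{thm:sel} and \ref{thm:lower} identify $\gamma_n$ as the minimax signal strength. They also show that the rate in Theorem \ref{thm:est} is optimal, and that errors of bounded variance are no harder than Gaussian errors. For fixed $\delta$ there are three regimes:
$$
\gamma_n\asymp
\begin{cases}
\big\{\log(2\min\{p,np_0\})/n\big\}^{\frac{2r-1}{2r}}, & \log p_0\le n^{\frac{\tau}{2r+\tau}},\\[3pt]
n^{-\frac{2r-1}{2r+\tau}}, & n^{\frac{\tau}{2r+\tau}}<\log p_0\le n^{\frac{1+\tau}{2r+\tau}},\\[3pt]
(\log p_0)/n, & n^{\frac{1+\tau}{2r+\tau}}<\log p_0 .
\end{cases}
$$
The first regime contains all problems in which $p_0$ is polynomial in $n$, and there the eigenvalue exponent $\tau$ does not affect the order. The RKHS-norm rate of \cite{BM,FS} is the right threshold only when $\log p_0$ is itself a power of $n$.

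\medskip
\noindent{\bf Remark 2:} The absence of $\log p$ does not conflict with lower bounds such as those in \cite{CD12}, where any subset of variables may carry a strong signal. For fixed $R$, Assumptions 1 and 2 exclude that situation when $p$ is very large, and Proposition \ref{prop:screen} quantifies the restriction. Note also that Theorem \ref{thm:lower} concerns the worst case over kernels and designs. A particular kernel may allow a weaker signal.
\medskip

We finally examine the original method of \cite{HWL}. Let $\widehat f_\lambda$ be the kernel ridge estimate computed from the whole sample, and let $\widehat\cA_{\lambda,v}=\{l:\|\partial_l\widehat f_\lambda\|_n^2>v\}$.

\begin{theorem}\label{thm:single}
(a) Let Assumptions 1 and 2 hold with $r\le1$, and suppose $\E(e^{u\epsilon}\mid\bx)\le e^{\sigma^2u^2/2}$ for all real $u$. Let $t=\log(8p/\delta)\le n$, $\lambda=(t/n)^{1/(2r)}$ and $v=(8R+3\sigma)^2(t/n)^{(2r-1)/(2r)}$. If $\|g_l^*\|_2^2>4v$ for all $l\in\cA^*$, then $P(\widehat\cA_{\lambda,v}=\cA^*)\ge1-\delta$.

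(b) Fix $r,\tau,Q,R,\sigma$ as in Theorem \ref{thm:lower}, and let $p=p_n\to\infty$ with $\log p\le n^{\tau/(2r+\tau)}$. There are $c_3>0$ and models satisfying Assumptions 1--3, with $N(0,\sigma^2)$ errors, $\cA^*=\{1\}$ and $\|g_1^*\|_2^2=c_3(\log p/n)^{(2r-1)/(2r)}$, such that for every deterministic sequence $\lambda_n>0$,
$$
P\big(\widehat\cA_{\lambda_n,v}=\cA^*\text{ for some }v\big)\to0 .
$$
\end{theorem}

Part (a) shows that, for sub-Gaussian errors and $p$ polynomial in $n$, the original method is already optimal once it is retuned. Part (b) shows that it loses a power of $n$ when $p_0=1$ and $\log p$ is a power of $n$, even if an oracle picks the threshold.

\section{Theoretical examples}\label{sec:examples}

\subsection{Linear kernel}\label{sec:linear}

Let $u_1,\dots,u_p$ be vectors of length at most one that span $\RR^d$, and let $U$ be the $d\times p$ matrix with these columns. Take $\zeta>0$ with
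\begin{equation}\label{eq:adm}
(d+2)\zeta^\tau\le1 .
\end{equation}
Let $K(\bx,\bx')=(U\bx)^TU\bx'$, and let $\rho_{\bx}$ be uniform on the convex body
$$
\cX=\{\bx:|U\bx|^2\le(d+2)\zeta,\ |\bx-U^+U\bx|\le1\}.
$$
The space $\HK$ consists of the functions $f_\theta(\bx)=\theta^TU\bx$, with $\|f_\theta\|_K=|\theta|$ and $\partial_lf_\theta\equiv\theta^Tu_l$. The vector $U\bx$ is uniform on a ball and has covariance $\zeta I$, so $C=\zeta I$. Assumption 2 holds by \eqref{eq:adm}. So does Assumption 3, because $d\zeta/(\zeta+t)\le d(\zeta/t)^\tau\le t^{-\tau}$. Assumption 1 says that $|\theta|\le R\zeta^{r-1/2}$. For such $\theta$ and Gaussian errors, the law $P_\theta$ of the sample satisfies
\begin{equation}\label{eq:KL}
\KL(P_\theta\|P_0)=\frac{n\zeta|\theta|^2}{2\sigma^2}\le\frac{R^2n\zeta^{2r}}{2\sigma^2}.
\end{equation}
Suitable choices of the $u_l$ give the first term of $\gamma_n$ in Theorem \ref{thm:lower}. That term is therefore necessary even for linear functions and a known design. The term $(\log p_0)/n$ is obtained from a different example, in which the design is unknown.

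\medskip
\noindent{\bf Remark 3:} A variant shows that the threshold cannot adapt to $r$. Let $p=d=2$, $u_1=(1,-1)^T/\sqrt2$ and $u_2=(1,0)^T$. Let $U\bx$ be uniform on the centered rectangle with covariance $\mathrm{diag}(1/6,\zeta)$, where $\zeta=cn^{-1/(2r)}$, and put $t=R\zeta^{r-1/2}/2$. For $\theta=(t,t)^T$, Assumption 1 holds and $x^1$ is inactive. For $\theta'=(t,0)^T$, Assumption 1 holds with any fixed exponent $r'>r$ once $n$ is large, and $x^1$ has signal $t^2/2\asymp n^{-(2r-1)/(2r)}$. The divergence between the two laws is $c^{2r}R^2/(8\sigma^2)$. For small $c$, Lemma \ref{lem:fano} in the Appendix shows that a rule which selects $x^1$ with probability at most $1/4$ under $\theta$ misses it with probability above $1/4$ under $\theta'$.

\subsection{Stationary kernel}

The kernel and the design in Theorem \ref{thm:lower} depend on $n$. The exponent $(2r-1)/(2r)$ is also sharp for one fixed kernel and one fixed design. Fix $p$, let $\rho_{\bx}$ be uniform on $[0,1]^p$, and set
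$$
K(\bx,\mathbf u)=\sum_{l=1}^p\sum_{j\ge1}2\mu_j\cos\{2\pi2^j(x^l-u^l)\},\qquad \mu_j=cj^{-2}4^{-j}.
$$
Since $\sum_j4^j\mu_j<\infty$, the kernel is twice continuously differentiable, and Assumption 2 holds for small $c$. The eigenvalues are the $\mu_j$, each repeated $2p$ times, so Assumption 3 holds for every $\tau$ with a suitable $Q$.

\begin{proposition}\label{prop:fixed}
For this kernel and design, with $N(0,\sigma^2)$ errors, there is $c_4>0$ such that the following holds for all large $n$. Every selection rule errs with probability above $1/4$ for some $f^*$ that satisfies Assumption 1, $|\cA^*|\le1$, and $\|g_l^*\|_2^2\ge c_4n^{-(2r-1)/(2r)}(\log n)^{-2}$ for $l\in\cA^*$.
\end{proposition}

\section{An extension: interaction selection}\label{sec:inter}

Following \cite{HWL}, interactions are described by the second derivatives $g_{ll'}^*=\partial_l\partial_{l'}f^*$. Let $\mathcal I^*=\{(l,l'):l\le l',\ \|g_{ll'}^*\|_2>0\}$, and let $q_0\ge1$ be a known bound on $|\mathcal I^*|$. One may always take $q_0=p(p+1)/2$. If the support of $\rho_{\bx}$ is the closure of its interior, then $\mathcal I^*\subset\cA^*\times\cA^*$, and one may take $q_0=p_0(p_0+1)/2$.

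\medskip
\noindent{\bf Assumption 5:} $K$ is four times continuously differentiable, and $\|\partial_l\partial_{l'}K_{\bx}\|_K\le1$ for all $\bx\in\cX$ and all $l,l'$.
\medskip

Run Algorithm 1 with pairs in place of variables, with $\partial_l\partial_{l'}$ in place of $\partial_l$, and with $(p(p+1)/2,q_0)$ in place of $(p,p_0)$. Call the output $\widehat{\mathcal I}$, and let $\gamma_n^{int}$ be \eqref{eq:gamma} after the same replacement.

\begin{theorem}\label{thm:inter}
Let Assumptions 1--3 and 5 hold. If $\|g_{ll'}^*\|_2^2>4c_1^2\gamma_n^{int}$ for every $(l,l')\in\mathcal I^*$, then $P(\widehat{\mathcal I}=\mathcal I^*)\ge1-\delta$.
\end{theorem}

The exponent for interaction selection in \cite{HWL} therefore improves in the same way, from below $\frac{2r-1}{2(2r+1)}$ to $\frac{2r-1}{2r}$. No lower bound on the first derivatives is needed.

\section{Summary}\label{sec:summary}

Under a source condition and a bounded kernel with bounded derivatives, the signal needed for exact variable selection has the order \eqref{eq:gamma}. It is attained for all errors of bounded variance, at a cost linear in the dimension. For sparse functions it is smaller, by a power of $n$, than the squared estimation error in the RKHS norm.

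The study is theoretical, and we have not examined the method numerically. It would be useful to have a cheaper version of Step 1. The case $f^*\notin\HK$, raised in \cite{HWL}, is not covered here.

\section*{Appendix: technical proof}

Write $s=r-1/2$ and $n_\tau=n^{\tau/(2r+\tau)}$. Define $D_l:\HK\to\RR^n$ by $D_lf=n^{-1/2}(\partial_lf(\bx_i))_{i\le n}$. Then $|D_lf|=\|\partial_lf\|_n$, and Assumption 2 gives $\|D_l\|\le\|D_l\|_{HS}\le1$. The Bernstein, Hoeffding, bounded-differences, symmetrization and contraction inequalities are used in their standard forms \cite{BLM}.

\medskip
\noindent{\bf Proof of Proposition \ref{prop:screen}.} There is nothing to prove if $p\le2n^3p_0$. Otherwise let $\mu=1/(np_0)$ and
$$
J_{\cT}=\Big(I+\mu\sum_{l\in\cT}D_l^*D_l\Big)^{-1},\qquad\text{so that}\quad 0\preceq J_{\cT}\preceq I .
$$
Let $Sf=(f(\bx_i))_{i\le n}$ and $Af=(\partial_lf(\bx_i))_{l\in\cT,i\le n}$. Then $\Pi=S^*\mathbf K^+S$, $AS^*=\mathbf B_{\cT}$ and $I-J_{\cT}=A^*(\mathbf H_{\cT}+n^2p_0\mathbf I)^{-1}A$. Hence
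$$
\Phi(\cT)=\tr\{\Pi(I-J_{\cT})\}\in[0,n].
$$
Each accepted variable raises $\Phi$ by more than $1/(2n^2p_0)$, which gives $|\widehat\cT|\le2n^3p_0$.

Suppose that $l$ is rejected when the current set is $\cT$, and write $J=J_{\cT}$. By the Woodbury identity and $\mu\|D_lJD_l^*\|\le1$,
$$
J-J_{\cT\cup\{l\}}=\mu JD_l^*(I+\mu D_lJD_l^*)^{-1}D_lJ\succeq\frac\mu2JD_l^*D_lJ .
$$
Since \eqref{eq:keep} fails, $\frac\mu2\|D_lJ\Pi\|_{HS}^2\le\frac{\mu}{2n}$, so $\|D_lJ\Pi\|\le n^{-1/2}$. Next, $\{x/(1+x)\}^2\le x$ for $x\ge0$, and at most $p_0$ of the vectors $D_{l'}f$ are nonzero. Therefore
$$
\|(I-J)f\|_K^2\le\mu\sum_{l'\in\cT}|D_{l'}f|^2\le\mu p_0\|f\|_K^2=\|f\|_K^2/n .
$$
The claim follows from $D_lf=D_l(I-J)f+D_lJ\Pi f+D_lJ(f-\Pi f)$. \hfill$\blacksquare$

\medskip
We next study one block. Let $\hC=N^{-1}\sum_iK_{\bx_i}\otimes K_{\bx_i}$, with the sum over that block, and let $\varphi(t)=\sum_{a=1}^m\lambda^{a-1}(t+\lambda)^{-a}$. The block estimate is $\widehat f=\varphi(\hC)N^{-1}\sum_iy_iK_{\bx_i}$. Since $1-t\varphi(t)=\{\lambda/(t+\lambda)\}^m$,
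\begin{equation}\label{eq:dec}
\widehat f-f^*=b+z,\qquad b=-\lambda^m(\hC+\lambda)^{-m}f^*,\qquad z=\varphi(\hC)\frac1N\sum_i\epsilon_iK_{\bx_i}.
\end{equation}
The following bounds are of a standard type; compare \cite{MR} for $r\le1$ and \cite{BM} for larger $r$.

\begin{lemma}\label{lem:block}
Let Assumptions 1--3 hold, let $\lambda=N^{-1/(2r)}$, and put $\nu=2m\max\{R,\sigma\}\lambda^s$. Then
$$
\E\|b\|_K^2\le\nu^2,\qquad \E(z\otimes z\mid\bx_1,\dots,\bx_n)\preceq\nu^2I,\qquad \E\|z\|_K^2\le\nu^2Q\lambda^{-\tau}.
$$
\end{lemma}

\noindent{\bf Proof.} First let $s\le1/2$, so that $m=1$. Put $w=(C+\lambda)^{-1}f^*$, $e=(C-\hC)w$ and
$$
\alpha=\langle f^*,w\rangle_K=\|w\|_2^2+\lambda\|w\|_K^2 .
$$
Assumption 1 gives $\lambda\alpha\le R^2\sup_{t\ge0}\lambda t^{2s}/(t+\lambda)\le R^2\lambda^{2s}$. Substituting $f^*=(\hC+\lambda)w+e$ yields
\begin{equation}\label{eq:bias}
\|b\|_K^2\le\lambda\langle f^*,(\hC+\lambda)^{-1}f^*\rangle_K\le\lambda\alpha+\lambda\langle w,e\rangle_K+\|e\|_K^2 .
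\end{equation}
These two bounds hold for every $\lambda>0$. Now $\E e=0$ and $\E\|e\|_K^2\le\|w\|_2^2/N\le\lambda\alpha$, because $N\lambda\ge1$. Hence $\E\|b\|_K^2\le2R^2\lambda^{2s}$.

Next let $s>1/2$. Since $m\ge s$, we have $t^s\{\lambda/(t+\lambda)\}^m\le\lambda^s$, and so
$$
\|b\|_K\le R\big(\lambda^s+\|C^s-\hC^s\|\big).
$$
Also $\E\|C-\hC\|_{HS}^2\le1/N$. If $s\le1$, we use the inequality $\|A^s-B^s\|\le\|A-B\|^s$ for positive operators \cite[Section X.1]{Bhatia}. It gives $\E\|C^s-\hC^s\|^2\le N^{-s}\le\lambda^{2s}$, as $r\ge1$. If $s>1$, the function $t^s$ is $s$-Lipschitz on $[0,1]$. Expanding in the eigenbases of $C$ and $\hC$ gives $\|C^s-\hC^s\|_{HS}\le s\|C-\hC\|_{HS}$, so $\E\|C^s-\hC^s\|^2\le s^2/N\le m^2\lambda^{2s}$. In both cases $\E\|b\|_K^2\le4m^2R^2\lambda^{2s}$.

For the noise, $\varphi(t)\le m/(t+\lambda)$ and $1/(N\lambda)=\lambda^{2s}$ give
$$
\E(z\otimes z\mid\bx_1,\dots,\bx_n)\preceq\frac{\sigma^2}{N}\varphi(\hC)^2\hC\preceq\nu^2\hC(\hC+\lambda)^{-1}\preceq\nu^2I .
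$$
Finally, $\E\tr\{\hC(\hC+\lambda)^{-1}\}\le\tr\{C(C+\lambda)^{-1}\}$. To see this, compute the trace in an eigenbasis of $C$ and apply Jensen's inequality to $t/(t+\lambda)$, first for the spectral measure of $\hC$ and then for the expectation. Assumption 3 completes the proof. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:est}.} Put $\ell=\Lambda_n+\log(1/\delta)$. Then $\ell\ge\log(2/\delta)>1$, $256\ell\le k\le257\ell$ and $e^{-k/128}\le\delta/4$. If $k>n$, then $\gamma_n\ge1/257$ and the claim follows from $\|g_l^*\|_2\le R$. Assume $k\le n$, and let $b_j,z_j$ be the terms of \eqref{eq:dec} for block $j$. We use the following fact: if $k$ independent events each have probability at most $1/900$, then
\begin{equation}\label{eq:binom}
P(\text{at least $k/4$ of them occur})\le2^k900^{-k/4}\le e^{-k}.
\end{equation}

\emph{Bias.} The $b_j$ are independent. By Lemma \ref{lem:block}, Markov's inequality and \eqref{eq:binom}, with probability at least $1-\delta/4$,
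\begin{equation}\label{eq:E1}
\#\{j:\|b_j\|_K>30\nu\}<k/4 .
\end{equation}

\emph{Noise.} We claim that, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:E2}
\#\{j:|D_lz_j|>384Q^{1/2}\nu\}\le k/4\qquad\text{for all }l\in\widehat\cT .
\end{equation}

Suppose first that $\Lambda_n<n_\tau$. Then $|\widehat\cT|\le e^{3\Lambda_n}$ by Proposition \ref{prop:screen}. Condition on all the covariates. This fixes $\widehat\cT$ and the $D_l$, and leaves the $z_j$ independent. By Lemma \ref{lem:block}, the conditional mean of $|D_lz_j|^2$ is at most $\nu^2\|D_l\|_{HS}^2\le\nu^2$. Markov's inequality, \eqref{eq:binom} and a union bound show that \eqref{eq:E2} fails with probability at most $e^{3\Lambda_n-k}\le\delta/4$.

Suppose now that $\Lambda_n=n_\tau$. We argue as in \cite{LM,DL}. Since $k\ge n_\tau$, we have $\lambda^{-\tau}\le(n/k)^{\tau/(2r)}\le n_\tau\le k$. Thus $\E\|z_j\|_K^2\le\nu^2Qk$. Let $t_0=48Q^{1/2}\nu$ and
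$$
Z=\sup_{\|u\|_K\le1}\frac1k\sum_{j=1}^k\min\{|\langle u,z_j\rangle_K|/t_0,\,1\}.
$$
The $z_j$ are independent, and each summand has mean at most $\nu/t_0$. With independent random signs $\eta_j$, symmetrization and contraction give
$$
\E Z\le\frac\nu{t_0}+\frac2{kt_0}\E\Big\|\sum_j\eta_jz_j\Big\|_K\le\frac{3Q^{1/2}\nu}{t_0}=\frac1{16}.
$$
By bounded differences, $P(Z>1/8)\le e^{-k/128}\le\delta/4$. Fix a sample with $Z\le1/8$. For each $u$ in the unit ball, at most $k/8$ blocks have $|\langle u,z_j\rangle_K|\ge t_0$. Given $l$, put $u=D_l^*G/2$, where $G$ is an auxiliary standard normal vector in $\RR^n$. Then $P_G(\|u\|_K>1)\le\|D_l\|_{HS}^2/4\le1/4$. If $|D_lz_j|>8t_0$, then $\langle u,z_j\rangle_K$ is centered normal with standard deviation above $4t_0$, so $P_G(|\langle u,z_j\rangle_K|<t_0)\le1/4$. Consequently
$$
\frac12\#\{j:|D_lz_j|>8t_0\}\le\E_G\Big[\mathbf 1\{\|u\|_K\le1\}\,\#\{j:|\langle u,z_j\rangle_K|\ge t_0\}\Big]\le\frac k8 .
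$$
This proves \eqref{eq:E2}, in fact for all $l\le p$.

\emph{Empirical norms.} For $l\notin\cA^*$, $\|g_l^*\|_n=0$ almost surely. For $l\in\cA^*$, the variable $g_l^*(\bx)^2$ lies in $[0,R^2]$ and has variance at most $R^2\|g_l^*\|_2^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$
\big|\|g_l^*\|_n^2-\|g_l^*\|_2^2\big|\le R\|g_l^*\|_2(2t/n)^{1/2}+R^2t/n .
$$
For nonnegative numbers, $|x^2-y^2|\le\beta_1y+\beta_2$ implies $|x-y|\le\beta_1+\beta_2^{1/2}$. Hence, with the same probability,
\begin{equation}\label{eq:E3}
\big|\|g_l^*\|_n-\|g_l^*\|_2\big|\le3R(t/n)^{1/2}.
\end{equation}
Take $t=\log(4p_0/\delta)$. Then \eqref{eq:E3} holds for all $l$ with probability at least $1-\delta/2$, and $t/n\le2\gamma_n$.

\emph{Conclusion.} Suppose that \eqref{eq:E1}, \eqref{eq:E2} and \eqref{eq:E3} hold. For $l\in\widehat\cT$, more than half of the blocks satisfy
$$
\big|\|\partial_l\widehat f_j\|_n-\|g_l^*\|_n\big|\le\|b_j\|_K+|D_lz_j|\le414Q^{1/2}\nu ,
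$$
so the median $\widehat S_l$ satisfies the same bound. Every $f^*+b_j$ lies in the range of $\Pi$, so $\|f^*-\Pi f^*\|_K\le\min_j\|b_j\|_K\le30\nu$. For $l\notin\widehat\cT$, Proposition \ref{prop:screen} then gives
$$
\big|\widehat S_l-\|g_l^*\|_n\big|=\|g_l^*\|_n\le2Rn^{-1/2}+30\nu\le31\nu .
$$
Finally, $N\ge n/(2k)$ gives $\lambda^{2s}\le(514\ell/n)^{(2r-1)/(2r)}\le514\gamma_n$. Adding \eqref{eq:E3} proves the theorem. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:sel}.} On the event of Theorem \ref{thm:est}, an inactive variable has $\widehat S_l\le v_n^{1/2}$. A variable with $\|g_l^*\|_2>2v_n^{1/2}$ has $\widehat S_l>v_n^{1/2}$. \hfill$\blacksquare$

\medskip
The lower bounds use a form of Fano's inequality that is valid for all $M\ge2$.

\begin{lemma}\label{lem:fano}
Let $P_1,\dots,P_M$, $M\ge2$, be laws of the sample with distinct active sets $\cA_1,\dots,\cA_M$. Suppose that $\max_j\KL(P_j\|P_0)\le(\log M)/6$ for some law $P_0$. Then every rule has $\max_jP_j(\widetilde\cA\ne\cA_j)>1/4$.
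\end{lemma}

\noindent{\bf Proof.} Suppose not, and draw $j$ uniformly. The event $\{\widetilde\cA=\cA_j\}$ has probability at least $3/4$ if the sample comes from $P_j$, and at most $1/M$ if it comes from $P_0$. By data processing, the divergence between the Bernoulli laws with means $3/4$ and $1/M$ is at most $(\log M)/6$. But this divergence exceeds $0.13$ for $M=2$, and it exceeds $\frac34\log M-0.57$ for $M\ge3$. Both values are larger than $(\log M)/6$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:lower}.} We have
$$
\gamma_n\le(\Lambda_n/n)^{\frac{2r-1}{2r}}+\{\log(1/\delta)/n\}^{\frac{2r-1}{2r}}+(\log p_0)/n .
$$
It suffices to prove the claim for each term separately, and then to use the construction for the largest one. Below, $c$ is a small constant depending only on $r,\tau,R,\sigma$.

\emph{First term.} Use Section \ref{sec:linear} with $\zeta=c(\Lambda_n/n)^{1/(2r)}$. Since $\Lambda_n\le n_\tau$, we have $\zeta^\tau\le c^\tau/n_\tau$. If $12c^\tau\le1$, condition \eqref{eq:adm} holds for every $d\le10n_\tau$. By \eqref{eq:KL}, all divergences from $P_0$ are at most $c^{2r}R^2\Lambda_n/(2\sigma^2)$. We construct $M\ge2$ vectors $\theta$ of length at most $R\zeta^s$, with distinct active sets of size at most $p_0$, such that all nonzero values $|\theta^Tu_l|$ are at least $R\zeta^s/4$ and $\Lambda_n\le c'\log M$. Here $c'$ depends only on $r$ and $\tau$. For small $c$, Lemma \ref{lem:fano} then gives an error probability above $1/4\ge\delta$ at the signal level $R^2\zeta^{2r-1}/16$.

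If $p_0\le n$, let $d=\min\{p,\lfloor n_\tau\rfloor\}$. Let $u_1,\dots,u_d$ be the standard basis, and let $u_l=0$ for $l>d$. Use the $M=d+1$ vectors $0,R\zeta^su_1,\dots,R\zeta^su_d$. Their active sets are $\emptyset,\{1\},\dots,\{d\}$. Since $M\ge2$ and $M\ge\min\{p,n_\tau\}$,
$$
\Lambda_n\le\log2+\min\{\log p,2\log n\}\le\{1+2(2r+\tau)/\tau\}\log M .
$$

If $p_0>n$, let $M=\min\{p_0,\lceil e^{\Lambda_n}\rceil\}\ge2$. As $\Lambda_n\le\log(2p_0^2)\le3\log p_0$, we have $\Lambda_n\le3\log M$. Put $d'=\lceil8\Lambda_n\rceil$. By Hoeffding's inequality, each point of $\{\pm d'^{-1/2}\}^{d'}$ has inner product above $1/2$ with at most a fraction $e^{-d'/8}$ of the points. A greedy choice therefore gives unit vectors $w_1,\dots,w_M$ with $w_j^Tw_l\le1/2$ for $j\ne l$. Define
$$
u_l=2^{-1/2}(1,-w_l^T)^T\quad(l\le M),\qquad u_l=0\quad(l>M),\qquad \theta_j=2^{-1/2}R\zeta^s(1,w_j^T)^T .
$$
For $l\le M$, the number $\theta_j^Tu_l=R\zeta^s(1-w_j^Tw_l)/2$ is zero if $l=j$ and at least $R\zeta^s/4$ otherwise. So the active set of $\theta_j$ is $\{1,\dots,M\}\setminus\{j\}$. Identify the span of the $u_l$ with $\RR^d$, where $d\le d'+1\le10n_\tau$, and project the $\theta_j$ onto it. This preserves the inner products and does not increase the lengths.

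\emph{Second term.} If $\delta>1/8$, then $\log(1/\delta)\le3\Lambda_n$, and the first construction applies. If $\delta\le1/8$, use Section \ref{sec:linear} with $d=1$, $u_1=1$, $u_l=0$ for $l>1$, and $\zeta=c\{\log(1/\delta)/n\}^{1/(2r)}\le c$. Compare $\theta=0$ with $\theta=R\zeta^s$. For small $c$, \eqref{eq:KL} gives $\KL(P_\theta\|P_0)\le\frac14\log(1/\delta)$. Every test between two laws has maximal error at least $\frac14e^{-\KL}$ \cite[Theorem 2.2]{Tsybakov}. Here this is at least $\delta^{1/4}/4>\delta$.

\emph{Third term.} We may assume $M=p_0\ge2$. Let $\cX=[0,1/M]^p$ and
$$
\phi(\bx)=\frac12+\frac M4\sum_{l\le M}(x^l)^2,\qquad K(\bx,\bx')=\phi(\bx)\phi(\bx'),\qquad f^*=4^{-s}R\phi .
$$
Then $\HK$ is spanned by the unit vector $\phi$, and on $\cX$ we have $1/2\le\phi\le3/4$ and $|\partial_l\phi|\le1/2$. For every design, $C$ is a scalar in $[1/4,1]$, so Assumptions 1--3 hold.

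Put $\eta=(\log M)/(12n)\le1/12$. Under $P_0$, let the coordinates be independent, each equal to $1/M$ with probability $\eta$ and to $0$ otherwise. Under $P_j$, $j\le M$, set $x^j=0$ and leave the other coordinates unchanged. In all cases $y$ given $\bx$ is $N(f^*(\bx),\sigma^2)$. Under $P_j$ the active set is $\{1,\dots,M\}\setminus\{j\}$, and each active variable has $\|g_l^*\|_2^2=4^{-2r}R^2\eta$. Moreover,
$$
\KL(P_j\|P_0)=-n\log(1-\eta)\le2n\eta=(\log M)/6 .
$$
Lemma \ref{lem:fano} completes the proof. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:single}.} (a) Use \eqref{eq:dec} and \eqref{eq:bias} with $N=n$ and $m=1$. By \cite[Lemma 2]{SZ}, the average of $n$ independent copies of a Hilbert-valued variable $\xi$ with $\|\xi\|\le B$ is within $2Bt/n+(2t\E\|\xi\|^2/n)^{1/2}$ of its mean, with probability at least $1-2e^{-t}$. Apply this to $\xi=w(\bx)K_{\bx}$, with $B=\|w\|_K\le(\alpha/\lambda)^{1/2}$ and $\E\|\xi\|_K^2\le\alpha$. Since $t/n\le\lambda$, we get $\|e\|_K\le4(\lambda\alpha)^{1/2}$. Then \eqref{eq:bias} gives $\|b\|_K^2\le21\lambda\alpha\le21R^2\lambda^{2s}$.

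Given the covariates, $D_lz=F_l\boldsymbol\epsilon$, where $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)^T$ and
$$
\|F_l\|_{HS}^2=n^{-1}\tr\{D_l\hC(\hC+\lambda)^{-2}D_l^*\}\le1/(n\lambda).
$$
For sub-Gaussian errors and $t\ge1$, \cite{HKZ} gives $P(|F_l\boldsymbol\epsilon|^2>5\sigma^2t\|F_l\|_{HS}^2)\le e^{-t}$. As $t/(n\lambda)=\lambda^{2s}$, we have $\max_l|D_lz|\le3\sigma\lambda^s$ with probability at least $1-pe^{-t}$. Combine these bounds with \eqref{eq:E3} and $t/n\le\lambda^{2s}$. With probability at least $1-(2+3p)e^{-t}\ge1-\delta$,
$$
\max_l\big|\|\partial_l\widehat f_\lambda\|_n-\|g_l^*\|_2\big|\le(8R+3\sigma)\lambda^s=v^{1/2}.
$$
The claim follows as in Theorem \ref{thm:sel}.

(b) Use Section \ref{sec:linear} with $d'=\lfloor\log_2(p-1)\rfloor$, $d=d'+1$ and $\zeta=c(\log p/n)^{1/(2r)}$. Choose $c$ with $12c^\tau\le1$ and $4c^rR\le\sigma$. Since $d\le10n_\tau$, condition \eqref{eq:adm} holds as before. Let $u_1$ be the first basis vector. Let the next $2^{d'}$ vectors $u_l$ run through $\{0\}\times\{\pm d'^{-1/2}\}^{d'}$, and let the others be zero. With $\theta^*=R\zeta^su_1$, the active set is $\{1\}$ and the signal has the stated size.

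We have $\E\|\hC/\zeta-I\|_{HS}^2\le(d+2)^2/n\to0$, because $\tau<2r$. So $\zeta I/2\preceq\hC\preceq2\zeta I$ with probability tending to one. Condition on such a design, and put $\omega=\zeta/(\zeta+\lambda_n)$ and $\kappa=\omega\sigma(n\zeta)^{-1/2}$. The ridge coefficient vector $\widehat\theta$ is Gaussian. Its mean $\hC(\hC+\lambda_n)^{-1}\theta^*$ has length at most $2\omega|\theta^*|\le\frac\kappa2(\log p)^{1/2}$. Its covariance $n^{-1}\sigma^2\hC(\hC+\lambda_n)^{-2}$ lies between $\kappa^2I/2$ and $2\kappa^2I$. Hence
$$
\|\partial_1\widehat f_{\lambda_n}\|_n=|\widehat\theta_1|\le\kappa\big\{\tfrac12(\log p)^{1/2}+O_P(1)\big\},
\qquad
\max_{l\ge2}\|\partial_l\widehat f_{\lambda_n}\|_n=d'^{-1/2}\sum_{i=2}^d|\widehat\theta_i| .
$$
Write $\widehat\theta$ as a $N(0,\kappa^2I/2)$ vector plus an independent vector. By Anderson's inequality, a shift cannot increase the centered Gaussian measure of a symmetric convex set. So the maximum is stochastically at least
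$$
\kappa(2d')^{-1/2}\sum_{i\le d'}|G_i|=\kappa d'^{1/2}\{\pi^{-1/2}+o_P(1)\},
$$
where the $G_i$ are independent standard normal variables. Now $\pi^{-1/2}>1/2$, and $d'\ge\log p$ for large $p$. With probability tending to one, some inactive variable therefore has a larger gradient norm than $x^1$. On that event no threshold selects $\{1\}$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:fixed}.} The function $f_j(\bx)=\sqrt2R\mu_j^r\cos(2\pi2^jx^1)$ satisfies Assumption 1 and has active set $\{1\}$. Its signal is $4\pi^2R^24^j\mu_j^{2r}=4\pi^2cR^2j^{-2}\mu_j^{2r-1}$. The divergence of its sample law from that of $f^*=0$ is $nR^2\mu_j^{2r}/(2\sigma^2)$. Take the smallest $j$ for which this is at most $(\log2)/6$. Since $\mu_j/\mu_{j+1}\le16$, we have $\mu_j\asymp n^{-1/(2r)}$ and $j\asymp\log n$. Apply Lemma \ref{lem:fano} to the pair $0,f_j$. \hfill$\blacksquare$

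\medskip
\noindent{\bf Proof of Theorem \ref{thm:inter}.} The proofs of Proposition \ref{prop:screen} and Theorems \ref{thm:est} and \ref{thm:sel} use the derivatives only through the identity $\partial_lf(\bx)=\langle f,\partial_lK_{\bx}\rangle_K$ and the bound $\|\partial_lK_{\bx}\|_K\le1$. By \cite{Zhou} and Assumption 5, both remain true for $\partial_l\partial_{l'}$. The same proofs therefore apply to the $p(p+1)/2$ pairs, of which at most $q_0$ are active. \hfill$\blacksquare$

\end{document}
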